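# Competitive Spectrum Markets: Convergence Without Low Rank, Hardness Without Equal Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— [1] showed that tâtonnement converges to the competitive equilibrium (CE) of a spectrum market if the cross-talk is weak and low-rank and the users of each channel have equal noise. We remove the low-rank condition and relax the other two. It suffices that, on each channel, the cross-talk matrix and the matrix of the associated linear complementarity problem (LCP) are strictly monotone. Then every continuous sign-preserving function of the excess revenue gives a convergent process in continuous time, even if the users adjust gradually. It does so in discrete time if its Lipschitz constant is small. We also show that the noise condition cannot simply be dropped. For every ε > 0, the CE need not be unique, and approximating it to some constant accuracy is PPAD-complete, in two classes of markets. The first has unrestricted noise and symmetric, low-rank cross-talk with row sums at most ε. The second has all noise levels in [1, 1+ε] and cross-talk of spectral norm at most ε.**

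***Index Terms*—Dynamic spectrum management (DSM), competitive equilibrium, tâtonnement, linear complementarity problem (LCP), PPAD**

## I. Introduction

In dynamic spectrum management (DSM), users who interfere with one another divide their transmission power among shared channels. Maximizing their total data rate is NP-hard [3]. Much of the literature therefore lets each user maximize her own rate by water-filling and studies the resulting Nash equilibrium [4], [5].

[2] proposed a market instead. Users buy power out of fixed budgets, and at a competitive equilibrium (CE) the channel prices make the demand equal to the spectral mask. Xie, Armbruster, and Ye [1] wrote the CE as a linear complementarity problem (LCP). They showed that it is computable in polynomial time when the LCP is monotone, and unique when the monotonicity is strict. Their decentralized result [1, Thm. 4] needs much more. It obtains convergence of tâtonnement from weak gross substitutability (WGS) [6] under three conditions: interference is weak, each cross-talk matrix is diagonal plus rank one, and all users of a channel have the same noise. (They treat two-channel markets separately.) Relaxing the first two conditions is left there as future work.

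A related multichannel market is studied in [7], whose abstract reports uniqueness under a weak-interference condition and two distributed algorithms. In general markets, [8] proves convergence without WGS when tâtonnement is a gradient method. For markets with externalities, [9], [10] analyze particular algorithms when a game among the buyers is monotone, and [11] proves PPAD-hardness for other utility functions. We know of no earlier result that removes the low-rank condition for general price rules in the model of [1], or that shows this model to be hard.

We make two contributions. First, we prove that tâtonnement converges whenever the cross-talk matrices and the LCP matrices are strictly monotone, with a step-size restriction in discrete time. This allows cross-talk of any rank, some strong interference, and unequal noise within an explicit range. Secondly, we show that without a noise condition the CE can be non-unique and is PPAD-complete to approximate, however weak the interference. Together these results give a dichotomy for cross-talk of spectral norm at most $\rho$, for any fixed $0<\rho<1$. Tâtonnement converges if the users of each channel have equal noise, and the problem is PPAD-complete if their noise may differ by any fixed factor above one.

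Section II sets up the model. Section III gives the convergence result and Section IV the hardness result. Section V has examples, and Section VI concludes. The proofs are collected in the appendix.

A square matrix $X$ is *strictly monotone* if $u^\top Xu>0$ for all $u\ne0$, and $\|X\|_2$ is its spectral norm. Vector inequalities are elementwise, and $\mathbf 1$ is the all-ones vector. We write $(s)^+=\max\{s,0\}$ and $[s]_0^w=\min\{(s)^+,w\}$.

## II. Problem Formulation

There are $n$ users and $m$ channels. Channel $j$ has mask $c_j>0$ and price $p_j>0$. User $i$ has budget $w_i>0$. On channel $j$ she has noise level $\sigma_{ij}>0$ and receives cross-talk from user $k$ with coefficient $a^j_{ik}\ge0$. She chooses powers $x_{ij}\ge0$ with $\sum_jp_jx_{ij}\le w_i$ to maximize

$$\sum_j\log\Big(1+\frac{x_{ij}}{\sigma_{ij}+\sum_{k\ne i}a^j_{ik}x_{kj}}\Big).$$

As in [1], we work with the spending $r_{ij}=p_jx_{ij}$. Define the *floor*

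$$\tau_{ij}=\sigma_{ij}p_j+\sum_{k\ne i}a^j_{ik}r_{kj}.$$

The best response of user $i$ is the water-filling solution

$$\hat r_{ij}=(\nu_i-\tau_{ij})^+,\qquad \sum_j\hat r_{ij}=w_i, \tag{1}$$

where $\nu_i$ is her water level. Equivalently, it minimizes $\sum_j(\tau_{ij}s_j+s_j^2/2)$ over the simplex $\Delta_i=\{s\ge0:\sum_js_j=w_i\}$.

We call $r$ a *demand* at $p$ if $\hat r=r$. This definition makes sense for all $p\ge0$. A *$\delta$-CE* is a price vector $p>0$ and a demand at $p$ with $|\sum_ix_{ij}-c_j|\le\delta c_j$ for all $j$. A CE is the case $\delta=0$, and one always exists [2].

Let $r_j=(r_{ij})_i$, $\sigma_j=(\sigma_{ij})_i$, and $R_j=\mathbf 1^\top r_j$. Let $A_j$ have unit diagonal and off-diagonal entries $a^j_{ik}$. The LCP of [1] is built from the matrices

$$M_j=A_j+\sigma_j\mathbf 1^\top/c_j .$$

## III. Tâtonnement Process Without the Low-Rank Condition

When the demand $r(p)$ is unique, the excess revenue on channel $j$ is $y_j(p)=R_j(p)-c_jp_j$. Let $f_1,\dots,f_m$ be continuous functions with $\operatorname{sign}f_j(s)=\operatorname{sign}s$. The processes considered in [1] are

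$$\dot p_j=f_j(y_j(p)) \tag{2}$$

and

$$p_j^{t+1}=p_j^t+f_j(y_j(p^t)). \tag{3}$$

Both assume that the users settle on their demand before the prices move. We also consider a process in which users and prices move together, at arbitrary user speeds $\omega_i>0$:

$$\dot r_{ij}=\omega_i(\hat r_{ij}-r_{ij}),\qquad \dot p_j=f_j(R_j-c_jp_j). \tag{4}$$

**Theorem 1:** Suppose there is a diagonal matrix $D$ with positive diagonal such that $DA_j$ and $DM_j$ are strictly monotone for all $j$. Then the demand at each price vector is unique, and there is a unique CE $(p^*,r^*)$. From any positive initial prices, the following processes keep the prices positive and converge.

1) Every solution of (2) converges to $p^*$. So does every solution of $\dot p_j=g_j(p_j)y_j(p)$, where the $g_j$ are continuous and positive on $(0,\infty)$.

2) There is $\bar h>0$, depending only on the market, such that (3) converges to $p^*$ whenever the $f_j$ are $h$-Lipschitz with $h<\bar h$. Convergence is geometric if also $|f_j(s)|\ge h_0|s|$ for some $h_0>0$.

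3) Every solution of (4) whose initial spending is positive and exhausts the budgets converges to $(p^*,r^*)$.

The choice $g_j(p_j)=1/p_j$ gives the classical excess-demand rule. A step restriction in part 2 is necessary, even under the conditions of [1]: for $n=m=1$ and $f(s)=2s/c$, process (3) is $p^{t+1}=2w/c-p^t$, which oscillates.

For $D=I$, the hypothesis is the uniqueness condition of [1, Cor. 2], together with strict monotonicity of $A_j$, which makes the demand well defined. The next result gives a simple test for it.

**Corollary 2:** Let $\alpha_j$ be the least eigenvalue of $(A_j+A_j^\top)/2$, and let $0\le\underline\sigma_j\le\sigma_{ij}\le\overline\sigma_j$ for all $i$. Theorem 1 applies if, for all $j$,

$$\alpha_j>0\quad\text{and}\quad n(\overline\sigma_j-\underline\sigma_j)^2<8\alpha_jc_j(\overline\sigma_j+\underline\sigma_j). \tag{5}$$

If moreover the noise is equal, $\sigma_{ij}=\overline\sigma_j$, put $\mu=\min_jc_j$ and $L=\max_jc_j+n\max_j\overline\sigma_j/\min_j\alpha_j$. Then each step of (3) with $f_j(s)=\mu s/L^2$ multiplies $\sum_j\overline\sigma_j(p_j-p_j^*)^2$ by at most $1-\mu^2/L^2$.

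The weak-interference condition of [1] says that all row and column sums of $A_j-I$ are below one. It implies $\alpha_j>0$ by diagonal dominance, and equal noise then gives (5). So the low-rank condition is not needed for convergence. Taking $\underline\sigma_j=0$ shows that the noise may also be arbitrary below the level $8\alpha_jc_j/n$.

The proof neither uses nor asserts WGS. It starts from the variational form of water-filling in [5]. The Lyapunov functions are of known types: Persidskii's function from the theory of diagonal stability [12], and the best-response gap of [13], [14]. What makes them apply is Lemma 5, which turns monotonicity of $DM_j$ into a weight for the price of channel $j$.

## IV. Complexity of the CE

Theorem 1 still restricts the noise. The next theorem shows that weak interference cannot replace this restriction.

**Theorem 3:** For every $\varepsilon\in(0,1)$ there is a constant $\delta>0$ such that finding a $\delta$-CE, or an exact CE, is PPAD-complete in each of the following classes of markets with rational data.

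1) Each $A_j$ is symmetric and is a positive diagonal matrix plus a nonnegative matrix of rank at most one. All row and column sums of $A_j-I$ are at most $\varepsilon$. The noise is unrestricted.

2) All noise levels lie in $[1,1+\varepsilon]$. For each $j$, $\|A_j-I\|_2\le\varepsilon$ and the row sums of $A_j-I$ are at most $\varepsilon$.

Each class also contains a market with more than one equilibrium price vector.

Class 1 satisfies the weak-interference and low-rank conditions of [1, Thm. 4], so that theorem fails if its equal-noise condition is deleted. In class 2 the column sums need not be small.

The reduction is from Pure-Circuit [15]. Like the price-regulating markets of [16], it holds all prices near one. The difficulty is to amplify a signal with cross-talk as small as $\varepsilon$. In class 1, a change in spending grows slightly at each channel of a long chain. In class 2, a small noise mismatch along a chain holds one price almost fixed, which lets a small group of users steer a large one.

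Corollary 2 and part 2 of Theorem 3, with $\varepsilon=\min\{\rho,\kappa-1\}$, give the following dichotomy.

**Corollary 4:** Fix $0<\rho<1$ and $\kappa\ge1$. Consider the markets with $\|A_j-I\|_2\le\rho$ and $\sigma_{ij}\le\kappa\sigma_{kj}$ for all $i,k,j$. If $\kappa=1$, all conclusions of Theorem 1 hold. If $\kappa>1$, the CE need not be unique, and finding a $\delta$-CE is PPAD-complete for some constant $\delta>0$.

## V. Examples

The low-rank condition forces $a^j_{12}a^j_{23}a^j_{31}=a^j_{21}a^j_{32}a^j_{13}$. The simulations in [1] draw the coefficients independently from a uniform distribution, so they violate this condition with probability one. They have weak interference and equal noise, so Corollary 2 covers them.

For an example that violates all three conditions of [1, Thm. 4], take three users and unit masks. Let $a^j_{12}=a^j_{23}=a^j_{31}=3/2$, with no other cross-talk. Then $\alpha_j=1/4$. Any noise levels in $[0.1,0.9]$ satisfy (5), because $3(0.8)^2<2$.

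The matrix $D$ allows large and very unequal noise. If $\sigma_{ij}=s_it_j$ and $D=\operatorname{diag}(1/s_i)$, then $DM_j=DA_j+(t_j/c_j)\mathbf 1\mathbf 1^\top$. So only the matrices $DA_j$ need to be strictly monotone.

## VI. Conclusions

Strict monotonicity of the cross-talk and LCP matrices is enough for decentralized price adjustment, whatever the rank of the cross-talk. Weak interference alone gives neither uniqueness nor, unless PPAD is solvable in polynomial time, an efficient algorithm. We leave open the complexity when the noise is nearly equal and the row and column sums of the cross-talk are both small. Explicit per-user power limits also remain to be treated.

## Appendix

### Proof of Theorem 1

Let $D=\operatorname{diag}(d_i)$. Since $r_{ij}+\tau_{ij}=[A_jr_j+\sigma_jp_j]_i$, a point $r\in\Delta:=\prod_i\Delta_i$ is a demand at $p\ge0$ exactly when

$$\sum_j(r'_j-r_j)^\top D(A_jr_j+\sigma_jp_j)\ge0\qquad\text{for all }r'\in\Delta .$$

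This is a strictly monotone variational inequality on a compact convex set, so it has exactly one solution $r(p)$.

For $p,p'\ge0$, put $q=p'-p$ and $u_j=r_j(p')-r_j(p)$. Adding the two variational inequalities gives

$$\sum_ju_j^\top D(A_ju_j+\sigma_jq_j)\le0. \tag{6}$$

Since the $DA_j$ are strictly monotone, (6) bounds $\|u\|$ by a constant times $\|q\|$. Hence $y$ is Lipschitz.

By Lemma 5 there are $\gamma_j>0$ such that the quadratic forms

$$Q_j(u,s)=u^\top D(A_ju+\sigma_js)-\gamma_js(\mathbf 1^\top u-c_js) \tag{7}$$

are positive definite on $\mathbb R^n\times\mathbb R$. Give $\mathbb R^m$ the inner product $\langle q,q'\rangle=\sum_j\gamma_jq_jq'_j$, with norm $\|\cdot\|_\gamma$. We have $y_j(p')-y_j(p)=\mathbf 1^\top u_j-c_jq_j$. So by (6) there are $\mu,L>0$ with

$$\langle q,y(p')-y(p)\rangle\le-\sum_jQ_j(u_j,q_j)\le-\mu\|q\|_\gamma^2,\qquad \|y(p')-y(p)\|_\gamma\le L\|q\|_\gamma. \tag{8}$$

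Thus the CE price vector $p^*$ is the only zero of $y$ in $p\ge0$, and $\mu\|p-p^*\|_\gamma\le\|y(p)\|_\gamma$. Define

$$U(y)=\sum_j\gamma_j\int_0^{y_j}f_j(s)\,ds,$$

which is positive for $y\ne0$.

*Part 1.* Let $\bar a$ be the largest entry of the matrices $A_j$. User 1 spends at least $w_1/m$ on some channel, so $w_1/m\le\nu_1\le\sigma_{1j}p_j+\bar aR_j$ for every $j$. Hence $y_j>0$ whenever $p_j$ is below a fixed positive constant. Also $y_j<0$ when $c_jp_j>\sum_iw_i$. Each trajectory therefore stays in a compact box of positive prices and exists for all time.

Along (2), $y(p(t))$ is Lipschitz in $t$. Apply (8) to $p(t)$ and $p(t+s)$, divide by $s^2$, and let $s\to0$. For almost every $t$ this gives

$$\dot U=\langle f(y),\dot y\rangle=\langle\dot p,\dot y\rangle\le-\mu\|f(y)\|_\gamma^2 .$$

So $f(y)\to0$ along a sequence of times. Since $y$ is bounded and $f$ vanishes only at zero, $U\to0$ along that sequence. As $U$ is nonincreasing, $U\to0$. Hence $y\to0$ and $p\to p^*$.

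For the second process use $\sum_j\gamma_j\int_{p_j^*}^{p_j}(s-p_j^*)/g_j(s)\,ds$. On the box, this function is within constant factors of $\|p-p^*\|_\gamma^2$. Its derivative is $\langle p-p^*,y(p)\rangle\le-\mu\|p-p^*\|_\gamma^2$, which proves convergence.

*Part 2.* Let $\bar h=\min\{2\mu/L^2,\,1/\max_jc_j\}$. Since $y_j\ge-c_jp_j$, we have $p_j^{t+1}\ge(1-hc_j)p_j^t>0$. A price rises only when $c_jp_j<\sum_iw_i$, and then by at most $h\sum_iw_i$, so the prices are bounded.

Write $y^t=y(p^t)$. The Lipschitz bound on $f$, followed by (8) with $q=f(y^t)$, gives

$$\begin{aligned}U(y^{t+1})&\le U(y^t)+\langle f(y^t),y^{t+1}-y^t\rangle+\tfrac h2\|y^{t+1}-y^t\|_\gamma^2\\&\le U(y^t)-(\mu-hL^2/2)\|f(y^t)\|_\gamma^2 .\end{aligned}$$

Thus $f(y^t)\to0$, and so $p^t\to p^*$. If $|f_j(s)|\ge h_0|s|$, then $U(y)$, $\|f(y)\|_\gamma^2$ and $\|y\|_\gamma^2$ are within constant factors of each other. The decrease is then geometric.

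*Part 3.* Integrating the first equation of (4) shows that $r(t)\in\Delta$ and $r_{ij}(t)\ge e^{-\omega_it}r_{ij}(0)>0$. So $\dot p_j>0$ at $p_j=0$, and prices stay positive. They are bounded above as before.

Define the gap of user $i$ as

$$\Psi_i=\sum_j\big(\tau_{ij}r_{ij}+r_{ij}^2/2\big)-\min_{s\in\Delta_i}\sum_j\big(\tau_{ij}s_j+s_j^2/2\big).$$

It is nonnegative and vanishes only when she plays her best response. The minimum is continuously differentiable in her floors, with gradient $(\hat r_{ij})_j$. With $v_{ij}=\hat r_{ij}-r_{ij}$ we obtain

$$\dot\Psi_i=\omega_i\sum_j(\tau_{ij}+\hat r_{ij})v_{ij}-\sum_jv_{ij}(\dot r_{ij}+\dot\tau_{ij}).$$

The first sum is nonpositive by optimality of $\hat r$. Let $\Psi=\sum_id_i\omega_i\Psi_i+U\big((R_j-c_jp_j)_j\big)$. Since $\omega_iv_{ij}=\dot r_{ij}$,

$$\dot\Psi\le-\sum_j\dot r_j^\top D(A_j\dot r_j+\sigma_j\dot p_j)+\sum_j\gamma_j\dot p_j(\mathbf 1^\top\dot r_j-c_j\dot p_j)=-\sum_jQ_j(\dot r_j,\dot p_j).$$

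So $(\dot r,\dot p)\to0$ along a sequence of times. Any limit point of the state along this sequence has $r=r(p)$ and $y(p)=0$, and is therefore the CE. The function $\Psi$ is continuous, nonincreasing in time, and zero only at the CE. Hence the whole trajectory converges. ∎

### Proof of Corollary 2

Take $D=I$ and $\gamma_j=(\overline\sigma_j+\underline\sigma_j)/2$ in (7). Then

$$Q_j(u,s)\ge\alpha_j\|u\|^2-\|\sigma_j-\gamma_j\mathbf 1\|\,\|u\|\,|s|+\gamma_jc_js^2 .$$

By (5), $\|\sigma_j-\gamma_j\mathbf 1\|^2\le n(\overline\sigma_j-\underline\sigma_j)^2/4<4\alpha_j\gamma_jc_j$, so $Q_j$ is positive definite. Since $Q_j(u,\mathbf 1^\top u/c_j)=u^\top M_ju$, Theorem 1 applies.

With equal noise take $\gamma_j=\overline\sigma_j$. Then $Q_j(u,s)\ge\gamma_jc_js^2$, so (8) holds with the stated $\mu$. Let $S_j=\mathbf 1^\top u_j$. By (6) and Cauchy–Schwarz,

$$\min_j\alpha_j\,\|u\|^2\le\|q\|_\gamma\|S\|_\gamma,\qquad \|S\|_\gamma^2\le n\max_j\overline\sigma_j\,\|u\|^2 .$$

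So (8) also holds with the stated $L$. For $h=\mu/L^2<\bar h$, it gives

$$\|p+hy(p)-p^*\|_\gamma^2\le(1-2h\mu+h^2L^2)\|p-p^*\|_\gamma^2,$$

and the factor equals $1-\mu^2/L^2$. ∎

### Proof of Theorem 3

*Membership.* Set $p_j=R_j/c_j$ and consider the map $r\mapsto\hat r$ on $\Delta$. At a fixed point all prices are positive. Indeed, $R_j=0$ would make every floor on channel $j$ zero, giving $r_{ij}=\nu_i>0$. So the fixed points are the CEs.

The level $\nu_i$ is the minimum over $k$ of $(w_i+\text{the sum of her }k\text{ lowest floors})/k$. Using a sorting network, the map is thus computed by a polynomial-size circuit of additions, maxima, minima, and multiplications by rational constants. Finding an exact fixed point of such a map on a polytope is in PPAD [17].

*The common construction.* We may assume that $\varepsilon\le1/25$ is rational. Put $a=\varepsilon/4$. We reduce from an instance $(V,E,\phi)$ of the problem in Lemma 6.

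An integer $T\ge1$, depending only on $\varepsilon$, is fixed below for each class. Let $\eta$ be the reciprocal of a sufficiently large integer. Constants hidden in $O(\eta)$ depend only on $\varepsilon$, so $\eta$ can also be chosen depending only on $\varepsilon$. Put

$$c_t=4^{t+2}\quad(0\le t\le T),\qquad H=60c_T/\eta,\qquad\delta=\eta/H .$$

Each user has one or two *permitted* channels, and we will force her to avoid the others. Both markets contain the following.

- Two reference channels $G$ and $G'$ with mask $C$. Each has an *owner* with budget $C$, permitted only there.
- For each $v\in V$, channels $(v,0),\dots,(v,T)$ with masks $c_0,\dots,c_T$. The owner of $(v,t)$ has budget $2c_t$ and is permitted on $(v,t)$ and $(v,t+1)$, where $(v,T+1):=G$.
- For each edge $e=(v,v')$, a *link* user with budget 1, permitted on $(v',0)$ and on one further channel.

Further users are added below. Let $W'$ be one plus the total budget of all users other than the two reference owners and the jammer of class 2. Put $C=W'/\delta$, $W=2C+W'$ and $Z=8HW$. These numbers are $O(|V|)$ for fixed $\varepsilon$.

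Consider any $\delta$-CE. Let $\xi_e$ be the spending of link $e=(v,v')$ on $(v',0)$. Let $X_v\in[0,2]$ be the sum of $\xi_e$ over the edges entering $v$. Put $\theta_j=H(p_j-1)$. For a fixed $v$, write $\theta_t=\theta_{(v,t)}$, and let $z_t$ be the spending on $(v,t)$ of its owner. By (1), a user who spends only on channels $j$ and $l$ has

$$r_{ij}=\big[w_i/2+(\tau_{il}-\tau_{ij})/2\big]_0^{w_i}. \tag{9}$$

In each class we will prove that, for a constant $\Gamma\ge10$, every link $e$ leaving $v$ satisfies

$$\xi_e=\big[\tfrac12-\Gamma(X_v-\phi_v)+\zeta_e\big]_0^1,\qquad|\zeta_e|\le0.02 . \tag{10}$$

This suffices. Define $\xi_v=[\frac12-\Gamma(X_v-\phi_v)]_0^1$. By (10), $X_v$ is within $0.04$ of $\sum_{(u,v)\in E}\xi_u$. If this sum is at least $\phi_v+0.1$, then $X_v-\phi_v\ge0.06$ and $\xi_v=0$. If it is at most $\phi_v-0.1$, then likewise $\xi_v=1$. So $(\xi_v)$ solves the instance.

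*Class 1.* Choose $T$ so that $\Gamma:=\frac a2(1-\frac a2)^{-T}\ge10$. The further channel of a link leaving $v$ is $(v,T)$. For each $v$ and $t<T$, add a *booster* with budget $c_t/4$, permitted on $(v,t)$ and $G$.

On $(v,t)$ with $t<T$, the owner and the booster interfere with each other with coefficient $a$. On $(v,T)$, the owner and the at most two links leaving $v$ interfere pairwise with coefficient $a$. There is no other cross-talk. Each $A_j$ is therefore a positive diagonal matrix plus $a\mathbf 1_S\mathbf 1_S^\top$ for a set $S$ of at most three users, so the market is in class 1.

The noise on non-permitted channels is $Z$. On permitted channels it is $H$ for owners and 1 for the other users, with one exception: link $(v,v')$ has noise $1+az_v^*$ on $(v',0)$. The constant $z_v^*>0$ is defined below and depends only on $\varepsilon$ and $\phi_v$. For small $\eta$ this noise is at most $H$.

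We first show that only permitted channels are used. Let $j$ be a cheapest channel and $i$ its owner. Then

$$\nu_i\le Hp_j+R_j\le(H+2c_j)p_j\le Zp_j .$$

So she spends nothing on non-permitted channels and at most $2c_jp_j$ on each permitted one. Thus $c_j\le w_i\le4c_jp_j$, and all prices are at least $1/4$. Every floor on a non-permitted channel is then at least $2HW$. All prices are at most $W$, so every water level is at most $HW+W\le2HW$. This proves the claim.

Lemma 7 now applies with $\lambda=N_t=1$, where $-e_t$ is the interference that the owner of $(v,t)$ receives there. Hence all prices are $1+O(\eta)$, and $(v,t)$ collects $c_t+O(\eta)$. By (9), the booster spends $c_t/8-az_t/2+O(\eta)$ on $(v,t)$. No truncation occurs, since $z_t\le2c_t$ and $a\le0.01$.

Put $z_{-1}=c_0/2-X_v$, and let $Y_v$ be the total spending of links on $(v,T)$. Adding up the spending on each channel gives

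$$\begin{aligned}(1-a/2)z_t&=3c_t/8+z_{t-1}+O(\eta)\qquad(0\le t<T),\\ z_T&=c_T/2+z_{T-1}-Y_v+O(\eta).\end{aligned}$$

Define $z_v^*$ as the value of $z_T$ that this recursion gives when $X_v=\phi_v$, $Y_v=0$ and the error terms vanish. Then

$$z_T=z_v^*-(1-a/2)^{-T}(X_v-\phi_v)-Y_v+O(\eta).$$

Consider a link $e=(v,v')$. Let $Y'$ be the spending of the other link on $(v,T)$, or zero if there is none. The floors of $e$ are $1+az_T+aY'+O(\eta)$ on $(v,T)$ and $1+az_v^*+O(\eta)$ on $(v',0)$. So (9) gives (10) with $\zeta_e=\frac a2(Y'-Y_v)+O(\eta)$. Since $|Y'-Y_v|\le1$, we have $|\zeta_e|\le0.02$ for small $\eta$.

*Class 2.* Put $\lambda=1+\varepsilon$. Choose an integer $\ell$ with $\Gamma:=\ell a^2/4\ge10$, and then $T$ with $\ell^2\lambda^{-T}\le1/200$. The further channel of every link is $G$. For each $v$, add an *inverter* with budget 1, permitted on $G$ and $G'$.

The owner of $(v,t)$ has noise $\lambda H$ on $(v,t)$. Every other noise level, on permitted and non-permitted channels alike, is $H$. Dividing all noise levels and masks by $H$ at the end rescales the prices and changes no spending. It puts the noise in $[1,1+\varepsilon]$.

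Give each user $i$ a *weight* $N_i$. It is $1/\eta$ for the owner of $(v,t)$ with $t<T$, it is $\ell^2$ for links, and it is 1 otherwise. Define *offsets* $b_{ij}$ equal to $Z$ on non-permitted channels. On permitted channels they are zero except as follows, where now $z_v^*=(2c_T+c_0)/3-\phi_v$.

| User | Channel | Offset |
|---|---|---|
| owner of $(v,t)$, $0\le t\le T$ | $(v,t+1)$ | $(\lambda-1)H$ |
| owner of $(v,T)$ | $(v,T)$ | $2(c_T-z_v^*)$ |
| inverter of $v$ | $G'$ | $a(2c_T-z_v^*)$ |
| link $(v,v')$ | $(v',0)$ | $a/(2\ell)$ |

These offsets lie in $[0,H]$, and the second is at most $2c_T/3$.

Let $k$ be a large integer and $K=k^3$. Replace each user $i$ by a group of $KN_i$ identical members, each with budget $w_i/N_i$. Multiply all masks by $K$. Add a single *jammer* with budget $mk^2$ and noise $H$ on every channel. The only cross-talk is the following.

- On $G$, from each member of the owner group of $(v,T)$ to each member of the inverter group of $v$, with coefficient $a/K$.
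- On $G$, from each member of that inverter group to each member of a link group leaving $v$, with coefficient $a/(\ell K)$.
- On every channel $j$, from the jammer to each member of group $i$, with coefficient $b_{ij}/k^2$.

Take the least $k$ with

$$m/k\le\eta,\qquad ZHW/k^2\le\eta,\qquad Z\Big(\sum_iN_i\big/k\Big)^{1/2}\le a .$$

It is polynomial in $|V|$, and so is the size of the market. Each of the first two kinds of cross-talk consists of constant blocks with disjoint rows and disjoint columns. Their spectral norms are at most $a$ and $\sqrt2a$, respectively. The jammer's column has norm at most $a$. Hence $\|A_j-I\|_2\le4a=\varepsilon$. The row sums are at most $2a$, so the market is in class 2.

Members of a group have equal floors, so they spend identically. We measure group spending, channel revenues and masks in units of $K$. Groups then have their original budgets, channels have their original masks, and the jammer's budget is at most $\eta$. The symbols $z_t$ and $\xi_e$ now refer to groups. Formula (9) holds for a group once the difference of floors is multiplied by $N_i$.

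All prices are at most $W$, so the jammer's floors lie in $[0,HW]$. Its unscaled spending on each channel is therefore within $HW$ of $k^2$. It thus adds $b_{ij}$ to the floors of group $i$, up to an error of at most $\eta$.

A member's water level is at most her floor on a permitted channel plus her budget, which is at most $5HW<Z-\eta$. So the groups use only permitted channels. Lemma 7 applies, with $N_t$ the owner's weight, $e_t=O(\eta)$ for $t<T$, and $e_T=-2(c_T-z_v^*)+O(\eta)$.

Adding up the spending on each channel gives $z_0=c_0-X_v+O(\eta)$ and $z_t=c_t/2+z_{t-1}+O(\eta)$ for $t\ge1$. Therefore

$$z_T=z_v^*-(X_v-\phi_v)+O(\eta). \tag{11}$$

By Lemma 7 there is no truncation in (13), and $\theta_G,\theta_{G'}=O(\eta)$. For $t=T$, (13) and (11) give $\lambda\theta_T=2(X_v-\phi_v)+O(\eta)$. For $t<T$, the weight $1/\eta$ gives $\lambda\theta_t=\theta_{t+1}+O(\eta)$. Hence, for every $v$,

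$$|\theta_{(v,0)}|\le4\lambda^{-T}+O(\eta). \tag{12}$$

The inverter of $v$ receives interference $a(2c_T-z_T)$ on $G$. By (9) and (11), its spending on $G$ is

$$s_v=\tfrac12-\tfrac a2(X_v-\phi_v)+O(\eta).$$

A link $e=(v,v')$ receives interference $as_v/\ell$ on $G$. So

$$\xi_e=\Big[\tfrac12+\tfrac{\ell^2}2\Big(\tfrac a\ell\big(s_v-\tfrac12\big)-\theta_{(v',0)}\Big)+O(\eta)\Big]_0^1 .$$

By (12), this is (10) with $|\zeta_e|\le2\ell^2\lambda^{-T}+O(\eta)\le0.02$.

*Several equilibria.* Apply either construction to the graph with edges $(u,v)$ and $(v,u)$ and thresholds $1/2$. Temporarily withdraw one permitted channel from each link, by raising its noise (class 1) or its offset (class 2) to $Z$. Do this so as to force $\xi_{(u,v)}=1$ and $\xi_{(v,u)}=0$. Take a CE of the modified market. It has $X_u=0$ and $X_v=1$.

The estimates above for the prices and the other users require of the links only that they spend their unit budgets on permitted channels. So at this CE, the right side of (10) is each link's best response in the original market. It equals 1 for $(u,v)$ and 0 for $(v,u)$. Hence we have a CE of the original market.

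Exchanging $u$ and $v$ gives a second CE with different spending. The $A_j$ are strictly monotone, so prices determine the demand, and the two price vectors must differ. ∎

It remains to prove three lemmas.

**Lemma 5:** If $DA_j$ and $DM_j$ are strictly monotone, then the form (7) is positive definite for some $\gamma_j>0$.

*Proof:* Drop the index $j$. Let $P$ be the symmetric part of $DA$, which is positive definite. Put $b=P^{-1/2}D\sigma$ and $e=P^{-1/2}\mathbf 1$. With $z=P^{1/2}u$,

$$u^\top DMu=\|z\|^2+(b^\top z)(e^\top z)/c,\qquad Q=\|z\|^2+s(b-\gamma e)^\top z+\gamma cs^2 .$$

Let $\chi$ be the cosine of the angle between $b$ and $e$. We claim that $\|b\|\|e\|(1-\chi)<2c$. This is clear if $\chi=1$. Otherwise take $z=b/\|b\|-e/\|e\|\ne0$. Strict monotonicity of $DM$ gives $2(1-\chi)-\|b\|\|e\|(1-\chi)^2/c>0$, which is the claim.

Now set $\gamma=\|b\|/\|e\|$. Then $\|b-\gamma e\|^2=2\gamma\|b\|\|e\|(1-\chi)<4\gamma c$, so $Q$ is positive definite. ∎

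**Lemma 6:** The following problem is PPAD-hard. The input is a directed graph $(V,E)$ with in- and out-degrees at most two, and thresholds $\phi_v\in\{1/3,1/2,2/3\}$. Find $\xi\in[0,1]^V$ such that $\xi_v=0$ whenever $\sum_{(u,v)\in E}\xi_u\ge\phi_v+0.1$, and $\xi_v=1$ whenever this sum is at most $\phi_v-0.1$.

*Proof:* This is a variant of the threshold games treated in [15]. In Pure-Circuit, each node is the output of exactly one gate, and one seeks node values in $\{0,1,\bot\}$ that satisfy all gates:

- NOT negates a Boolean input.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output is Boolean, and both equal the input if it is Boolean.

The problem is PPAD-complete even when the graph with an edge from each gate input to each output of that gate has in- and out-degrees at most two [15, Cor. 2.3].

Read values in $(0,1)$ as $\bot$. For NOT and NOR, join the inputs to the output and give the output threshold $1/2$. For PURIFY, join the input to a new vertex $u'$ with threshold $1/2$. Join $u'$ to the two outputs and give them thresholds $1/3$ and $2/3$. A Boolean input is then negated twice. If $\xi_{u'}\ge1/2$ the first output is 0, and otherwise the second is 1. So every gate is satisfied. ∎

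**Lemma 7:** Consider a $\delta$-CE of either market in the proof of Theorem 3, in which everyone except the jammer uses only permitted channels. Suppose that, for each $v$ and $0\le t\le T$,

$$z_t=\Big[c_t+\tfrac{N_t}2(\theta_{t+1}-\lambda\theta_t+e_t)\Big]_0^{2c_t}, \tag{13}$$

where $\lambda\ge1$, $N_t\ge1$ and $|e_t|\le c_t$. Then $|\theta_G|,|\theta_{G'}|\le3\eta$ and $0<z_t<2c_t$. All prices are within $\eta$ of 1, and channel $(v,t)$ collects $c_t+O(\eta)$.

*Proof:* A reference channel collects between $C$ and $C+W'=(1+\delta)C$. Its price is thus within $3\delta$ of 1, so $|\theta_G|,|\theta_{G'}|\le3\eta\le1$.

We show by downward induction that $|\theta_t|\le1+3\sum_{s=t}^Tc_s$. This bound is at most $5c_T$, and it holds for $t=T+1$. Assume it for $t+1$. Users other than its owner spend at most $7c_t/8$ on $(v,t)$. The previous owner contributes at most $c_t/2$, the booster or jammer at most $c_t/4$, and the links at most $2\le c_t/8$.

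If $z_t=0$, the price of $(v,t)$ is at most $\frac78/(1-\delta)\le0.9$. Then $\theta_t\le-H/10\le-6c_T$, and (13) gives $z_t\ge c_t$, a contradiction. If $z_t=2c_t$, the price is at least $2/(1+\delta)\ge1.1$. Then $\theta_t\ge6c_T$, and (13) gives $z_t\le c_t$, again a contradiction.

So there is no truncation in (13), and $|\theta_{t+1}-\lambda\theta_t+e_t|\le2c_t$. Hence $|\theta_t|\le|\theta_{t+1}|+3c_t$, which completes the induction. Every price is therefore within $5c_T/H\le\eta$ of 1. The statement about revenue follows from the definition of a $\delta$-CE. ∎
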